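# Multi-kernel spaces of uniformly smooth kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error analysis of multi-kernel regularized classifiers on a domain in $\mathbb R^n$ assumes that the kernels are uniformly bounded in $C^s$ with $s>n$. We ask for the largest hypothesis space that such a bound permits, namely the union of the reproducing kernel Hilbert spaces of all $C^s$ Mercer kernels. When $s$ is not an integer, this union is exactly the Besov space $B^{s/2}_{\infty,2}$. When $s$ is an integer, it is strictly smaller and is not a Besov space, and it lies in $B^{s/2}_{1,1}$ if and only if $s$ is even. This collapse improves the sample error. At the critical smoothness $s=n$ the entropy integral diverges, yet the Rademacher average for $m$ points has the one-kernel order $m^{-1/2}$ in even dimensions, and exceeds it by at most a factor $\log\log m$ in odd dimensions. Learning rates follow for every $s>0$.

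*Keywords:* Multi-kernel regularization scheme; Mercer kernel; Besov space; Riesz product; Rademacher average

## 1. Introduction

We study the hypothesis spaces of classification algorithms that choose a kernel and a function at the same time. Let $X=[0,1]^n$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\{1,-1\}$. A *Mercer kernel* is a continuous, symmetric, positive semidefinite function $K:X\times X\to\mathbb R$. Its reproducing kernel Hilbert space (RKHS) is denoted by $\mathcal H_K$.

For a set $\Sigma$ of Mercer kernels, Wu, Ying and Zhou [14] introduced the *multi-kernel space*
$$\mathcal H_\Sigma=\bigcup_{K\in\Sigma}\mathcal H_K,\qquad \|f\|_\Sigma=\inf\{\|f\|_K: K\in\Sigma,\ f\in\mathcal H_K\},$$
and the classifier $\operatorname{sgn}(f_{\mathbf z})$ given by
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_\Sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\Sigma^2\Big\}.\tag{1.1}$$
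Here $\phi:\mathbb R\to\mathbb R_+$ is a *normalized classifying loss*: it is convex, $\phi'(0)<0$, and its smallest zero is $1$. They control the capacity of $\mathcal H_\Sigma$ by assuming, for some $s>n$, that
$$\sup_{K\in\Sigma}\|K\|_{C^s(X\times X)}<\infty.\tag{1.2}$$
As usual, $C^s$ denotes the Hölder space when $s$ is not an integer.

Up to scaling, one family satisfying (1.2) contains all the others.

**Definition 1.** For $s>0$, let $\mathcal M_s$ be the multi-kernel space of the set of all Mercer kernels with $\|K\|_{C^s}\le1$. Its norm is denoted by $\|\cdot\|_{\mathcal M_s}$ and its unit ball by $\mathcal B$.

Our question is what this space is. In other words, *which functions belong to the RKHS of some $C^s$ kernel?* Every $C^s$ function $f$ does, by means of the kernel $f(x)f(y)$. Every function that does is known to be $C^{s/2}$ [18,19]. The answer lies strictly between these two classes. It is stated with the Besov spaces $B^{s/2}_{p,q}$, recalled in Section 2.

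**Theorem 1.** *If $s>0$ is not an integer, then $\mathcal M_s=B^{s/2}_{\infty,2}(X)$, with equivalent norms.*

At the integers the space shrinks, in a way that depends on parity.

**Theorem 2.** *For $1\le q\le\infty$, each inclusion below holds exactly in the range shown.*

| | $B^{s/2}_{\infty,q}\subset\mathcal M_s$ | $\mathcal M_s\subset B^{s/2}_{\infty,q}$ | $\mathcal M_s\subset B^{s/2}_{1,q}$ |
|---|---|---|---|
| $s\notin\mathbb N$ | $q\le2$ | $q\ge2$ | $q\ge2$ |
| $s$ odd | $q=1$ | $q\ge2$ | $q>1$ |
| $s$ even | $q=1$ | $q\ge2$ | $q\ge1$ |

*In particular, $\mathcal M_s$ is not a Besov space when $s\in\mathbb N$.*

**Example 1.** Consider $\sum_{j\ge1}j^{-a}2^{-js/2}\cos(2\pi2^jx_1)$. If $s\notin\mathbb N$, this function lies in the RKHS of some $C^s$ kernel exactly when $a>1/2$. If $s\in\mathbb N$, it does so exactly when $a>1$.

We next measure the capacity of $\mathcal B$. Let $\mathcal N(\eta)$ be its covering number at radius $\eta$ in the empirical $L^2$ metric, maximized over all finite samples. With independent uniform signs $\varepsilon_i$, put
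$$r_m=\sup_{x_1,\dots,x_m\in X}\mathbb E\sup_{f\in\mathcal B}\Big|\frac1m\sum_{i=1}^m\varepsilon_if(x_i)\Big|.$$

**Theorem 3.** *For every $s>0$ we have $\log\mathcal N(\eta)\asymp\eta^{-2n/s}$ as $\eta\to0$. Moreover, for $m\ge3$,*
$$r_m\asymp\begin{cases}m^{-s/(2n)}&\text{if } s<n,\\ m^{-1/2}&\text{if } s>n,\text{ or if } s=n\text{ is even}.\end{cases}$$
*If $s=n$ is odd, then $c\,m^{-1/2}\le r_m\le C\,m^{-1/2}\log\log m$.*

Thus, in even dimensions, searching over all kernels in the unit ball of $C^n$ costs only a constant factor in the Rademacher average compared with using one kernel. Section 5 gives the resulting learning rates for (1.1).

The closest earlier results are Zhou's embedding $\mathcal H_K\subset C^{s/2}$ [18,19] and the upper bound for $\mathcal N(\eta)$ deduced from it in [14, Example 3]. Fiedler [5] treats Hölder continuity in an RKHS on metric spaces. Schölpple and Steinwart [12] study when a whole function space fits into one RKHS. Theorems 1 and 2 sharpen the embedding for every $s$ and, for $s\notin\mathbb N$, supply its exact converse.

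For $s\ne n$, the upper bounds on $r_m$ also follow from the known covering estimate by chaining. At $s=n$ chaining gives only $m^{-1/2}\log m$. Nor can the embedding into $C^{s/2}$ give Theorem 3: on the square, the unit ball of $C^1$ has Rademacher average at least $c\sqrt{\log m/m}$ by the optimal matching theorem [1]. Bounds for Gaussian families and for families of finite pseudo-dimension are in [15,16]. The family in Definition 1 is of neither kind.

## 2. Multi-kernel spaces: a general framework

In this section we express the norm of $\mathcal M_s$ by domination of kernels, pass to the torus, and fix two multiscale decompositions. Unless otherwise indicated, $c$ and $C$ depend only on $n$ and $s$.

### 2.1. Domination

Write $(f\otimes g)(x,y)=f(x)g(y)$, and write $K\preceq L$ if $L-K$ is positive semidefinite. By Aronszajn's criterion [2], $f\in\mathcal H_K$ with $\|f\|_K\le t$ if and only if $f\otimes f\preceq t^2K$. Hence
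$$\|f\|_{\mathcal M_s}^2=\inf\{\|K\|_{C^s}: f\otimes f\preceq K\}.\tag{2.1}$$
If $f\otimes f\preceq K$, then every finite real measure $\mu$ satisfies
$$\Big(\int f\,d\mu\Big)^2\le\iint K\,d\mu\,d\mu.\tag{2.2}$$
If $f=\sum_jf_j$ and the weights $t_j>0$ are summable, the Cauchy–Schwarz inequality gives
$$f\otimes f\preceq\Big(\sum_jt_j\Big)\sum_j\frac{f_j\otimes f_j}{t_j},\tag{2.3}$$
whenever the series converge. Zero terms are omitted.

Taking $t_j$ slightly larger than $\|f_j\|_{\mathcal M_s}$ shows that $\|\sum f_j\|_{\mathcal M_s}\le\sum\|f_j\|_{\mathcal M_s}$, also for infinite sums. In addition, $\|f\|_\infty\le\|f\|_{\mathcal M_s}$. So $\mathcal M_s$ is a Banach space. By the closed graph theorem, any inclusion between it and a Besov space is continuous.

### 2.2. Reduction to the torus

After a dilation, regard $X$ as the cube $[0,1/2]^n$ in $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Higher-order reflection in each coordinate, followed by a cutoff, defines a linear extension operator $E$ from $X$ to $\mathbb T^n$ (see [13]). Each value $Ef(x)$ is a finite linear combination of values of $f$. The operator $E\otimes E$ is the same construction in $2n$ variables, so it is bounded on $C^s$.

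Since $f\otimes f\preceq K$ implies $Ef\otimes Ef\preceq(E\otimes E)K$, the space $\mathcal M_s(X)$ is the restriction of $\mathcal M_s(\mathbb T^n)$, with a norm equivalent to the quotient norm. Besov spaces on $X$ are defined by restriction.

On $\mathbb T^n$ all these spaces are invariant under translations and under multiplication by smooth functions. For $\mathcal M_s$ this follows from (2.1). A partition of unity therefore shows that an inclusion between them holds on $X$ if and only if it holds on $\mathbb T^n$. From now on we work on $\mathbb T^n$.

### 2.3. Dyadic blocks and wavelets

Fix a smooth, radially non-increasing function $\theta$ with $\theta(\xi)=1$ for $|\xi|\le1$ and $\theta(\xi)=0$ for $|\xi|\ge2$. Let $\Delta_0$ be the Fourier multiplier $\theta(\xi)$. For $j\ge1$, let $\Delta_j$ be the multiplier $\theta(2^{-j}\xi)-\theta(2^{1-j}\xi)$, which is supported in $2^{j-1}\le|\xi|\le2^{j+1}$. The Besov norm is
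$$\|f\|_{B^{s/2}_{p,q}}=\big\|\big(2^{js/2}\|\Delta_jf\|_p\big)_{j\ge0}\big\|_{\ell^q}.$$
In particular, for all $p$ and $q$,
$$\Big\|\sum_jc_j2^{-js/2}\cos(2\pi2^jx_1)\Big\|_{B^{s/2}_{p,q}}\asymp\|(c_j)\|_{\ell^q}.\tag{2.4}$$

We use three classical facts, valid on a torus of any dimension [13].

- **(F1)** $\|\Delta_jg\|_\infty\le C\|g\|_\infty$ and $\|\Delta_jg\|_\infty\le C2^{-js}\|g\|_{C^s}$.
- **(F2)** If $g_j$ has spectrum in $|\xi|\le2^{j+2}$, then $\|g_j\|_{C^s}\le C2^{js}\|g_j\|_\infty$.
- **(F3)** For such $g_j$ and $s\notin\mathbb N$, we have $\|\sum_jg_j\|_{C^s}\le C\sup_j2^{js}\|g_j\|_\infty$.

We also use periodized Daubechies wavelets whose smoothness and number of vanishing moments exceed $s+2$ [11]. Let $\mathcal Q_j$ be the set of dyadic cubes of side $2^{-j}$, for $j\ge j_0$, where $j_0$ is large and fixed. The wavelet $\psi_Q(x)=\psi(2^jx-k)$ is supported in a fixed dilate $Q^*$ of $Q$. There are $2^n-1$ types of wavelets; each is treated in the same way, and we suppress this index.

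A Hölder function has a uniformly convergent expansion
$$f=f_*+\sum_Qf_Q\psi_Q,\qquad f_Q=|Q|^{-1}\int f\psi_Q,$$
where $f_*$ is its projection onto a fixed finite-dimensional space. For $Q\in\mathcal Q_j$ put $a_Q=a_Q(f)=2^{js/2}|f_Q|$. The standard comparison between the two decompositions is
$$\Big(\sum_{Q\in\mathcal Q_j}|Q|\,a_Q^p\Big)^{1/p}\le C\sum_{l\ge0}2^{-|j-l|}\,2^{ls/2}\|\Delta_lf\|_p,\qquad1\le p\le\infty.\tag{2.5}$$

## 3. Estimating the multi-kernel norm and the regularization error

The embedding into $C^{s/2}$ tests the kernel at one scale at a time. We gain by using the decay of the correlations between different scales. The upper inclusion below is in the spirit of the Lions–Peetre description of a Hilbert space as the real interpolation space with parameters $(1/2,2)$ between a space and its dual [8].

**Proposition 1.** *For every $s>0$, we have $B^{s/2}_{\infty,1}\subset\mathcal M_s\subset B^{s/2}_{\infty,2}$.*

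**Proof.** Let $f\otimes f\preceq K$ with $\|K\|_{C^s}\le1$. Applying (F1) in each variable gives
$$\|(\Delta_j\otimes\Delta_k)K\|_\infty\le C2^{-s\max\{j,k\}}.$$
For any points $x_j$ and any finitely supported real sequence $(c_j)$, (2.2) then yields
$$\Big(\sum_jc_j2^{js/2}\Delta_jf(x_j)\Big)^2\le C\sum_{j,k}|c_jc_k|\,2^{-s|j-k|/2}\le C\sum_jc_j^2.$$
Choose $x_j$ to maximize $|\Delta_jf|$. Duality in $\ell^2$ proves the second inclusion.

For the first, put $\alpha_j=2^{js/2}\|\Delta_jf\|_\infty$ and use (2.3) with $f_j=\Delta_jf$ and $t_j=\alpha_j$. By (F2), $\|f_j\otimes f_j\|_{C^s}\le C\alpha_j^2$. So the dominating kernel has $C^s$ norm at most $C(\sum\alpha_j)^2$. □

**Proof of Theorem 1.** Let $f\in B^{s/2}_{\infty,2}$, and use (2.3) with $t_j=\alpha_j^2$ instead. This gives
$$f\otimes f\preceq\|f\|_{B^{s/2}_{\infty,2}}^2K_f,\qquad K_f=\sum_j2^{-js}\,\frac{\Delta_jf\otimes\Delta_jf}{\|\Delta_jf\|_\infty^2}.$$
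Since $s\notin\mathbb N$, (F3) on $\mathbb T^{2n}$ gives $\|K_f\|_{C^s}\le C$. Together with Proposition 1, this proves the theorem. □

Let $\mathcal E(f)=\int\phi(yf(x))\,d\rho$, and let $\mathcal E^*$ be its infimum over all measurable functions. The *regularization error* of a family $\Sigma$ is
$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_\Sigma}\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_\Sigma^2\}.$$
Theorem 1 identifies the best regularization error compatible with (1.2).

**Corollary 1.** *If $\Sigma$ satisfies (1.2), there is $c_\Sigma>0$ such that, for all $\rho$ and $\lambda$,*
$$\mathcal D(\lambda)\ge c_\Sigma\inf_f\big\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_{B^{s/2}_{\infty,2}}^2\big\}.$$
*For $s\notin\mathbb N$, the family in Definition 1 attains this bound up to a constant factor.*

## 4. Kernels of integer smoothness

Fact (F3) fails for integer $s$. The next theorem shows that no other choice of dominating kernel can make up for this.

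**Theorem 4.** *Let $s\in\mathbb N$ and $f\in\mathcal B$.*

(a) *For every finite set $J$ of levels,*
$$\sum_{j\in J}2^{js/2}\|\Delta_jf\|_1\le C\sqrt{\log(2+|J|)}.$$

(b) *If $s$ is even and $1\le p<2$, then $\|f\|_{B^{s/2}_{p,1}}\le C_p$.*

The proof is given at the end of this section. We first draw its consequences.

### 4.1. Sharp inclusions

The difference between odd and even $s$ comes from the following fact, proved in the Appendix.

**Proposition 2.** *There is no constant $A$ such that $\sum_jb_{2^j}\le A\|F\|_\infty$ for all sine polynomials $F(t)=\sum_{k\ge1}b_k\sin(2\pi kt)$ with $b_k\ge0$.*

**Proof of Theorem 2.** The first row follows from Theorem 1 and (2.4). Let $s\in\mathbb N$.

*Third column.* For even $s$, use Theorem 4(b). For odd $s$, Theorem 4(a) shows that the $N$th largest of the numbers $2^{js/2}\|\Delta_jf\|_1$ is at most $C\sqrt{\log(2+N)}/N$. This gives the inclusion for every $q>1$.

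To exclude $q=1$ for odd $s$, take a sine polynomial $F$ as in Proposition 2. Set $\Lambda=\sum_jb_{2^j}$ and
$$K(x,y)=\sum_kb_kk^{-s}\cos\big(2\pi k(x_1-y_1)\big),\qquad f(x)=\sum_jb_{2^j}2^{-js/2}\cos(2\pi2^jx_1).$$
As a function of $x_1-y_1$, the kernel $K$ has mean zero, and its $s$th derivative is $\pm(2\pi)^sF$ because $s$ is odd. Hence $\|K\|_{C^s}\le C\|F\|_\infty$. By (2.3) with $t_j=b_{2^j}$, we have $f\otimes f\preceq\Lambda K$. By (2.4), $\|f\|_{B^{s/2}_{1,1}}\asymp\Lambda$. The inclusion would therefore give $\Lambda^2\le C\Lambda\|F\|_\infty$ for every such $F$, contrary to Proposition 2.

*First column.* The case $q=1$ is in Proposition 1. An inclusion with $q>1$, combined with the third column, would give $B^{s/2}_{\infty,q}\subset B^{s/2}_{1,q_1}$ for $1<q_1<q$. This contradicts (2.4).

*Second column.* The case $q\ge2$ is in Proposition 1. Choose a set $J$ of $N$ levels and cubes $Q_j\in\mathcal Q_j$, $j\in J$, with the $Q_j^*$ pairwise disjoint. Let $f=\sum_{j\in J}2^{-js/2}\psi_{Q_j}$. Then
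$$f\otimes f\preceq N\sum_{j\in J}2^{-js}\psi_{Q_j}\otimes\psi_{Q_j}.$$
The summands have disjoint supports and bounded $C^s$ norms, so $\|f\|_{\mathcal M_s}\le C\sqrt N$. By (2.5), $\|f\|_{B^{s/2}_{\infty,q}}\ge cN^{1/q}$. This excludes $q<2$. □

In Example 1 a full period lies in the interior of $X$, so membership on $X$ and on the torus are equivalent. The example then follows from Theorem 1, Proposition 1 and Theorem 4(a).

### 4.2. Proof of Theorem 4

The idea is to combine two pieces of information about an $s$th derivative of $K$. It is bounded, so it can be tested against Riesz products. Because $K$ is positive semidefinite, its frequency blocks also have controlled trace norms, and these bound the higher-order terms of the products.

We identify a kernel $R$ with its integral operator and write $\langle R,v\otimes u\rangle=\iint R(x,y)v(x)u(y)\,dx\,dy$. For $j\ge1$, let $P_j$ be the orthogonal projection onto the frequencies
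$$A_j=\{\xi\in\mathbb Z^n:2^{j-2}\le|\xi|\le2^{j+2}\}.$$
The first lemma is a trace estimate of the kind used for eigenvalues of smooth positive kernels [6].

**Lemma 1.** *Let $K$ be a Mercer kernel with $\|K\|_{C^s}\le1$, and put $\tau_j=2^{js}\operatorname{tr}(P_jKP_j)$. Then $\sup_j\tau_j\le C$. If $s$ is even, then $\sum_j\tau_j\le C$.*

**Proof.** The function $\varphi(h)=\int K(x+h,x)\,dx$ satisfies $\|\varphi\|_{C^s}\le C$. Its Fourier coefficients are the diagonal entries of $K$ in the Fourier basis, so they are nonnegative. By (F1),
$$\operatorname{tr}(P_jKP_j)=\sum_{\xi\in A_j}\hat\varphi(\xi)\le\sum_{l\ge0,\ |l-j|\le2}\Delta_l\varphi(0)\le C2^{-js}.$$
For even $s$, the function $(-\nabla^2)^{s/2}\varphi$ is continuous, is bounded by $C$, and has nonnegative Fourier coefficients. Hence $\sum_\xi|\xi|^s\hat\varphi(\xi)\le C$. □

The second lemma adapts to operators a device of Drury [4] and Méla [10] from the theory of Sidon sets. The trace norm $\|\cdot\|_{\rm tr}$ takes the place of the $\ell^1$ norm of the Fourier coefficients.

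**Lemma 2.** *Let $R$ be a real kernel with $\|R\|_\infty\le1$, let $r\ge0$ be an integer, and let $J\subset\mathbb N$ be finite. For $j\in J$, let $u_j$ and $v_j$ be real functions bounded by $1$, with spectra in $2^{j-1}\le|\xi|\le2^{j+1}$ and $2^{j+r-1}\le|\xi|\le2^{j+r+1}$ respectively. Then*
$$\sum_{j\in J}|\langle R,v_j\otimes u_j\rangle|\le C\log(2+M),\qquad M=\sum_{j\in J}\|P_{j+r}RP_j\|_{\rm tr}.$$

**Proof.** By splitting $J$ into five classes, we may assume that its elements differ by at least $5$. By changing signs of the $u_j$, we may drop the absolute values.

For $S\subset J$ put $u_S=\prod_{j\in S}u_j$ and $v_S=\prod_{j\in S}v_j$. If $\max S=j$, the lower factors move the spectrum of $u_j$ by at most $2^{j+1}/31$. So $u_S$ has spectrum in $A_j$, and likewise $v_S$ has spectrum in $A_{j+r}$. The sets $A_j$, $j\in J$, are disjoint and do not contain $0$.

We claim that
$$\Big\|\sum_Sc_Su_S\Big\|_2^2\le\sum_S|c_S|^2.$$
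Indeed, for $j=\max J$ the sum has the form $g+u_jh$, where $g$ and $h$ involve only smaller indices. The two terms have disjoint spectra, and $\|u_jh\|_2\le\|h\|_2$. The claim follows by induction on $|J|$.

By duality, $\sum_S|\langle e,u_S\rangle|^2\le\|e\|_2^2$ for all $e\in L^2$, and the same holds for the $v_S$. The singular value decomposition and the Cauchy–Schwarz inequality then give $\sum_S|\langle T,v_S\otimes u_S\rangle|\le\|T\|_{\rm tr}$ for every finite-rank $T$. Apply this to $T=P_{j+r}RP_j$ and the sets with $\max S=j$, and sum over $j$:
$$\sum_{S\ne\emptyset}|\langle R,v_S\otimes u_S\rangle|\le M.\tag{4.1}$$

For $-1\le t\le1$, the Riesz product
$$W_t=\prod_{j\in J}(1+t\,v_j\otimes u_j)=\sum_St^{|S|}v_S\otimes u_S$$
is nonnegative and has integral $1$. So the polynomial $\langle R,W_t\rangle=\sum_kq_kt^k$ is bounded by $1$ on $[-1,1]$. Its coefficient $q_1$ is the sum to be estimated, and $\sum_{k\ge1}|q_k|\le M$ by (4.1).

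Truncate this polynomial at degree $d=\lceil\log_2(2+M)\rceil$. On $[-1/2,1/2]$ the truncation is bounded by $1+2^{-d}M\le2$. Bernstein's inequality for the derivative at the midpoint gives $|q_1|\le4d$. □

**Proof of Theorem 4.** By scaling, assume $f\otimes f\preceq K$ with $\|K\|_{C^s}\le1$. The level $j=0$ contributes at most $C$, so let $J\subset\mathbb N$ be finite. Take real functions $g_j$, $j\in J$, with $\|g_j\|_\infty\le1$ and $\|g_j\|_2^2\le\delta\le1$. Put $u_j=\Delta_jg_j$ and $\tau=\sum_{j\in J}\tau_j$. By (2.2),
$$\Big(\sum_{j\in J}2^{js/2}\int g_j\,\Delta_jf\Big)^2\le2\sum_{r\ge0}I_r,\qquad I_r=\sum_{j:\ j,\,j+r\in J}2^{js+rs/2}|\langle K,u_{j+r}\otimes u_j\rangle|.\tag{4.2}$$

*Step 1: A bound from positivity.* Writing $K=K^{1/2}K^{1/2}$ and using Hilbert–Schmidt norms, we get
$$\|P_{j+r}KP_j\|_{\rm tr}\le2^{-js-rs/2}\sqrt{\tau_{j+r}\tau_j}.\tag{4.3}$$
Since $\|u_j\|_2^2\le\delta$, it follows that
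$$I_r\le\delta\tau.\tag{4.4}$$

*Step 2: A bound from smoothness.* For $1\le k\le n$ define $v_{j,k}$ by
$$\hat v_{j,k}(\xi)=2^{js}\frac{(-2\pi\mathrm i\xi_k)^s}{\sum_{l=1}^n(2\pi\xi_l)^{2s}}\,\hat u_j(\xi).$$
These functions are real, and $u_j=2^{-js}\sum_k\partial_k^sv_{j,k}$. Each is obtained from $g_j$ by a dilate of a fixed smooth, compactly supported multiplier, so $\|v_{j,k}\|_\infty\le C$.

Let $R_k=\partial_{x_k}^sK$, so that $\|R_k\|_\infty\le1$. Integration by parts gives
$$I_r\le2^{-rs/2}\sum_{k=1}^n\ \sum_{j:\ j,\,j+r\in J}|\langle R_k,v_{j+r,k}\otimes u_j\rangle|.$$
The operator $\partial_k^s$ has norm at most $C2^{(j+r)s}$ on the range of $P_{j+r}$. By (4.3),
$$\|P_{j+r}R_kP_j\|_{\rm tr}\le C2^{rs/2}\sqrt{\tau_{j+r}\tau_j}.$$
Lemma 2 therefore applies with $M\le C2^{rs/2}\tau$, and yields
$$I_r\le C2^{-rs/2}\big(r+\log(2+\tau)\big).\tag{4.5}$$

*Step 3: Choice of the $g_j$.* For (a), take $g_j=\operatorname{sgn}(\Delta_jf)$. Lemma 1 gives $\tau\le C|J|$, and (a) follows from (4.2) and (4.5).

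For even $s$ we have $\tau\le C$. By (4.4) and (4.5), $I_r\le C\min\{\delta,(1+r)2^{-r}\}$. Hence
$$\Big|\sum_{j\in J}2^{js/2}\int g_j\,\Delta_jf\Big|\le C\sqrt{\delta\log(2/\delta)}.\tag{4.6}$$
It suffices to prove (b) for $1<p<2$. Let $p'>2$ be the conjugate exponent, and choose $h_j$ with $\|h_j\|_{p'}\le1$ and $\int h_j\Delta_jf=\|\Delta_jf\|_p$.

Split $h_j$ into its part on $\{|h_j|\le1\}$ and its parts on $\{2^{t-1}<|h_j|\le2^t\}$ for $t\ge1$. The $t$th set has measure at most $2^{-(t-1)p'}$. Applying (4.6) to the $t$th parts divided by $2^t$, we obtain
$$\sum_{j\in J}2^{js/2}\|\Delta_jf\|_p\le C_p\sum_{t\ge0}2^{t(1-p'/2)}\sqrt{1+t}.$$
The series converges and does not depend on $J$. This proves (b). □

## 5. Sample error estimates and learning rates

We first show how Theorem 3 applies to the scheme (1.1), and then prove it.

### 5.1. Learning rates

Let $\bar f$ be the truncation of $f$ to $[-1,1]$, which is the projection operator of [14]. As in [14], we assume that a minimizer $f_{\mathbf z}$ exists, and we take it measurable in $\mathbf z$.

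**Theorem 5.** *Let $\phi$ be a normalized classifying loss, and let $\Sigma$ satisfy (1.2) for some $s>0$. Then for all $\rho$, $m$ and $\lambda>0$,*
$$\mathbb E\,\mathcal E(\bar f_{\mathbf z})-\mathcal E^*\le\mathcal D(\lambda)+C_{\phi,\Sigma}\,\frac{r_m^2}{\lambda}.$$

**Proof.** Let $\mathcal E_{\mathbf z}$ be the empirical error, and set
$$\mathcal S=\sup_{f\in\mathcal H_\Sigma}\{\mathcal E(\bar f)-\mathcal E_{\mathbf z}(\bar f)-\lambda\|f\|_\Sigma^2\}.$$
Truncation does not increase the loss. So for each fixed $f\in\mathcal H_\Sigma$ we have $\mathcal E(\bar f_{\mathbf z})\le\mathcal S+\mathcal E_{\mathbf z}(f)+\lambda\|f\|_\Sigma^2$. After taking expectations, it remains to bound $\mathbb E\mathcal S$.

Let $L$ be the Lipschitz constant of $\phi$ on $[-1,1]$. The contraction principle remains valid when an arbitrary function of $f$ is added inside the supremum [9, Lemma 5]. Symmetrization and contraction therefore give
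$$\mathbb E\mathcal S\le\mathbb E\sup_f\Big\{\frac{2L}m\sum_i\varepsilon_if(x_i)-\lambda\|f\|_\Sigma^2\Big\}\le\frac{L^2}\lambda\,\mathbb E\sup_{\|f\|_\Sigma\le1}\Big|\frac1m\sum_i\varepsilon_if(x_i)\Big|^2.$$
By (1.2), the unit ball of $\mathcal H_\Sigma$ lies in a fixed multiple of $\mathcal B$. By Kahane's inequality [7], the last second moment is at most a constant times the square of the first moment. □

**Corollary 2.** *Let $\phi$ be the hinge loss, let (1.2) hold with $s=n$, and suppose that $\mathcal D(\lambda)=O(\lambda^\beta)$ for some $0<\beta\le1$. Put $\ell_m=1$ for even $n$ and $\ell_m=(\log\log m)^2$ for odd $n$. With $\lambda=(\ell_m/m)^{1/(1+\beta)}$, the expected excess misclassification error of $\operatorname{sgn}(f_{\mathbf z})$ is*
$$O\big((\ell_m/m)^{\beta/(1+\beta)}\big).$$

This follows from Theorems 3 and 5, since the excess misclassification error is at most the excess hinge error [17].

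The rate in [14, Theorem 2] requires $s>n$. Its exponent contains an arbitrarily small loss and, apart from that loss, tends to $\beta/(1+\beta)$ as $s\downarrow n$. Corollary 2 attains this limiting exponent at $s=n$.

### 5.2. Proof of Theorem 3

*Step 1: Lower bounds and covering numbers.* The constants $\pm1$ lie in $\mathcal B$, so $r_m\ge cm^{-1/2}$.

Let $\omega$ be a smooth bump supported in $(0,1)^n$ and equal to $1$ at the center. On the original cube $[0,1]^n$ consider
$$f(x)=M^{-s/2}\sum_{k\in\{0,\dots,M-1\}^n}\pm\,\omega(Mx-k).$$
For every choice of signs, $\|f\otimes f\|_{C^s}\le C$. Hence $\mathcal B$ realizes all sign patterns of height $cM^{-s/2}$ on $M^n$ points. Taking $M=\lceil m^{1/n}\rceil$ gives $r_m\ge cm^{-s/(2n)}$.

By the Gilbert–Varshamov bound, at least $e^{cM^n}$ of these patterns are at mutual empirical distance at least $cM^{-s/2}$. This gives $\log\mathcal N(\eta)\ge c\eta^{-2n/s}$ for small $\eta$. The reverse inequality follows from Proposition 1 and the classical entropy bound for $B^{s/2}_{\infty,\infty}$, as in [14, Example 3].

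*Step 2: Upper bounds for $s\ne n$.* Fix $x_1,\dots,x_m$. By Proposition 1 and (2.5), $a_Q\le C$ on $\mathcal B$. The finite-dimensional part $f_*$ contributes at most $Cm^{-1/2}$ to the Rademacher average. The cubes $Q^*$ of one level have bounded overlap, so level $j$ contributes at most
$$\frac{C2^{-js/2}}m\sum_{Q\in\mathcal Q_j}\mathbb E\Big|\sum_i\varepsilon_i\psi_Q(x_i)\Big|\le C2^{-js/2}\min\{1,(2^{jn}/m)^{1/2}\}.\tag{5.1}$$
Summing over $j$ proves the theorem for $s\ne n$.

From now on let $s=n$ and $N=j_0+\lceil\log_2m\rceil$. By (5.1), the levels $j>N$ together contribute at most $Cm^{-1/2}$. We consider only cubes of levels $j_0\le j\le N$.

*Step 3: Localization.* For a dyadic cube $P$ of level $l$, let $\operatorname{av}_j$ denote the average over the cubes $Q\in\mathcal Q_j$ contained in $P$. We claim that, uniformly in $P$ and $f\in\mathcal B$,
$$\sum_{j=l}^N\operatorname{av}_j(a_Q)\le C\sqrt{\log N},\tag{5.2}$$
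and that for even $n$,
$$\sum_{j=l}^N\big(\operatorname{av}_j(a_Q^{4/3})\big)^{3/4}\le C.\tag{5.3}$$

Put $P_0=[0,2^{-j_0})^n$ and $U=[-1/4,1/4]^n$. As $j_0$ is large, there is a smooth cutoff $\chi$ supported inside $U$ and equal to $1$ on every $Q^*$ with $Q\subset P_0$. Let $\Phi(x)=x_P+hx$, with $h=2^{j_0-l}$, map $P_0$ onto $P$. Let $\Pi$ be the orthogonal projection of $L^2(U)$ onto the polynomials of degree at most $s$. Define
$$\tilde f=\chi\,(I-\Pi)\big(h^{-s/2}f\circ\Phi\big).$$

Choose $K$ with $f\otimes f\preceq K$ and $\|K\|_{C^s}\le2$. By (2.2), $\tilde f\otimes\tilde f$ is dominated by the kernel obtained by applying $\chi(I-\Pi)$ in both variables to $h^{-s}K(\Phi x,\Phi y)$. This operation annihilates the Taylor polynomial of degree $s-1$ at the origin. The Taylor remainder has $C^s(U\times U)$ norm at most $C$, because its derivatives of order $s$ are bounded by $2$. Hence $\|\tilde f\|_{\mathcal M_s}\le C$.

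By the vanishing moments, $a_Q(\tilde f)=a_{\Phi(Q)}(f)$ for $Q\subset P_0$. Theorem 4 and (2.5), applied to $\tilde f$, now give (5.2) and (5.3).

*Step 4: Sorting the cubes by sample density.* Put
$$Z_Q=(m|Q|)^{-1/2}\sum_i\varepsilon_i\psi_Q(x_i).$$
Since $s=n$, we have $|f_Q|=a_Q|Q|^{1/2}$. So the remaining part of the Rademacher average is at most
$$m^{-1/2}\,\mathbb E\sup_{f\in\mathcal B}\sum_Q|Q|\,a_Q|Z_Q|.\tag{5.4}$$
If $\mu$ is the empirical measure of the points, then $\sigma_Q^2:=\mathbb EZ_Q^2\le C\mu(Q^*)/|Q|$.

Let $\mathcal G_0=\{Q:\sigma_Q\le1\}$, and let $\mathcal G_k=\{Q:2^{k-1}<\sigma_Q\le2^k\}$ for $k\ge1$. For $k\ge1$, the Hardy–Littlewood maximal function of $\mu$ exceeds $c4^k$ on each cube of $\mathcal G_k$. By the weak type $(1,1)$ inequality, the maximal cubes $P$ of $\mathcal G_k$ satisfy
$$\sum_P|P|\le C4^{-k}.$$
This holds trivially for $k=0$ as well.

Fix $k$ and one such $P$, of level $l$. For $Q\subset P$, put $Y_Q=2^{-k}|Z_Q|$ if $Q\in\mathcal G_k$, and $Y_Q=0$ otherwise. Hoeffding's inequality gives $\operatorname{Prob}\{Y_Q>t\}\le2e^{-t^2/2}$. Define
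$$\Gamma_{k,P}=\mathbb E\sup_{f\in\mathcal B}\sum_{j=l}^N\operatorname{av}_j(a_QY_Q).$$
Then (5.4) is at most
$$m^{-1/2}\sum_{k\ge0}2^k\sum_P|P|\,\Gamma_{k,P}\le Cm^{-1/2}\sup_{k,P}\Gamma_{k,P}.$$

*Step 5: Estimating $\Gamma_{k,P}$.* Suppose that $n$ is even, and put $V_j=\operatorname{av}_j(Y_Q^4)$. Hölder's inequality and (5.3) give
$$\Gamma_{k,P}\le C\big(\mathbb E\max_jV_j\big)^{1/4}.$$
We have $\mathbb EV_j\le C$. Each $Y_Q$ is independent of all but boundedly many others of the same level, so $\operatorname{Var}V_j\le C2^{-(j-l)n}$. Hence
$$\mathbb E\max_jV_j\le C+\sum_{j\ge l}(\operatorname{Var}V_j)^{1/2}\le C,$$
and $\Gamma_{k,P}\le C$.

Suppose that $n$ is odd. Use $Y_Q\le t+(Y_Q-t)_+$ with $t=\sqrt{2\log N}$. By (5.2) and $a_Q\le C$,
$$\Gamma_{k,P}\le Ct\sqrt{\log N}+CNe^{-t^2/2}\le C\log N\le C\log\log m.$$
This proves Theorem 3. □

## 6. Extensions

Facts (F1)–(F3) hold for every $s>0$ if $C^s$ is replaced by the Hölder–Zygmund space $B^s_{\infty,\infty}$. The proofs in Section 3 then show that, on the torus, the multi-kernel space of all Mercer kernels in the unit ball of $B^s_{\infty,\infty}$ is $B^{s/2}_{\infty,2}$ for every $s>0$. So the collapse in Theorem 2 is caused by the boundedness of the top derivatives.

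Two questions are not settled here. For integer $s$, Theorem 2 places $\mathcal M_s$ sharply in the two Besov scales considered, but gives no intrinsic formula for its norm. For odd $s$, it shows that the right side of Theorem 4(a) cannot be replaced by a constant. We do not know its true growth, or whether any unbounded factor is needed in Theorem 3 when $s=n$ is odd.

## Appendix A

The following weak-limit argument is modelled on that of de Leeuw and Katznelson [3].

**Proof of Proposition 2.** Suppose that $A$ exists, and write $\Lambda(F)=\sum_jb_{2^j}$. On $C(\mathbb T)$ consider the sublinear functional
$$g\mapsto\inf_F\{A\|g+F\|_\infty-\Lambda(F)\},$$
where $F$ ranges over the sine polynomials with nonnegative coefficients. It is finite by assumption. By the Hahn–Banach theorem it dominates a linear functional, which is a finite real measure $\nu$. Taking $g=-F$ shows that $\int F\,d\nu\ge\Lambda(F)$ for all such $F$.

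Write $e_k(t)=e^{2\pi\mathrm ikt}$. Then $\operatorname{Im}\int e_k\,d\nu$ is nonnegative for $k>0$, nonpositive for $k<0$, and at least $1$ for $k=2^j$. Along a subsequence, $e_{2^j}$ converges weakly in $L^2(|\nu|)$ to a function $w$. It satisfies $|w|\le1$ and $\operatorname{Im}\int w\,d\nu\ge1$.

Fix an integer $a\ge1$ and consider
$$\operatorname{Im}\int e_{k_0}\prod_{l=1}^ae_{k_l}\overline{e_{k_l'}}\,d\nu.$$
Let the $2a+1$ indices tend to infinity along the subsequence, one at a time. In any order, the iterated limit is $\operatorname{Im}\int w|w|^{2a}\,d\nu$. If $k_0$ goes first, the total frequency is eventually positive, so the limit is nonnegative. If $k_1'$ goes first, the limit is nonpositive. Hence it is zero for every $a\ge1$.

By the binomial theorem,
$$\operatorname{Im}\int w(1-|w|^2)^a\,d\nu=\operatorname{Im}\int w\,d\nu\ge1.$$
The left side tends to $0$ as $a\to\infty$ by dominated convergence. This is a contradiction. □
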